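# A Sharp Boundary for Optimal Model Averaging in Sparse High-Dimensional Varying-Coefficient Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a varying-coefficient partially linear model, each of $p$ covariates may be omitted, given a constant coefficient, or given a varying one. We ask when the best weighted average of all such models with at most $s=o(n)$ covariates can be learned from the data. The covariates and errors are sub-Gaussian, the coefficient vector is $s$-sparse and twice continuously differentiable, and the bandwidth is $h\asymp(s/n)^{1/5}$. The local second moments of the covariates are comparable to the overall ones and have Hölder exponent $\gamma\le1$ in the effect modifier. For $s\ge4$ and $p\ge h^{-3}$, we prove that the loss of the best average can be matched uniformly, up to an error negligible against the nonparametric rate, if and only if $\log(ep/s)=o(h^{1-2\gamma})$. A screened Mallows criterion succeeds throughout this region, with unknown heteroscedasticity and arbitrary collinearity. Outside it, no estimator succeeds.

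**KEYWORDS:** Asymptotic optimality; High dimensionality; Mallows criterion; Minimax lower bound; Model averaging; Varying-coefficient partially linear model

## 1. Introduction

The varying-coefficient partially linear model (VCPLM) lets some regression coefficients depend smoothly on an effect modifier and holds the others constant (Hastie and Tibshirani 1993; Li et al. 2002). Its estimation is well understood when the structure is given (Fan and Huang 2005), and minimax rates are known for sparse high-dimensional versions (Klopp and Pensky 2015). In practice one must decide both which covariates matter and which of their coefficients vary. With $p$ covariates there are $3^p$ possible answers.

Zhu, Wan, Zhang, and Zou (2019) proposed averaging over such structures. They chose the weights by a Mallows criterion in the tradition of Hansen (2007), Wan, Zhang, and Zou (2010), and Liu and Okui (2013), and proved that the resulting loss is asymptotically that of the best average. Their conditions exclude a correct candidate and restrict the number of candidates. They left high-dimensional models and screening as open problems. Related semiparametric results are due to Li et al. (2018), Zhang and Wang (2019), and Zhuang, Lv, and Li (2026).

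Later general theory does not settle these problems. For $M$ least squares candidates, Zhang (2021) requires the oracle risk to dominate $M^2$. Sharpening Bellec (2018), Peng (2026) showed that the minimax excess loss for averaging $M$ affine estimators has order $M$ when $M\le\sqrt n$, and $\{n\log(1+M/\sqrt n)\}^{1/2}$ otherwise. A correct VCPLM of bounded size has loss $O_p(n^{1/5})$, so these bounds are uninformative once there are more than $n^{1/5}$ candidates. High-dimensional methods usually compete with averages over a screened or prescribed list (Ando and Li 2014; Yu, Li, and Zhang 2026). For orthogonal linear regression, Peng (2025) showed that the best all-subset average is generally unattainable, and Cui and Yang (2026) gave conditions for attaining it. Xu and Zhang (2024) treated nested linear models that include a true one.

This article determines when the best average of all VCPLMs of size at most $s$ can be matched, for an $s$-sparse smooth truth and the rate-optimal bandwidth $h$. Under the conditions of Section 4, the answer is governed by

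$$\theta_n=h^{2\gamma-1}\log(ep/s),$$

where $\gamma\in(0,1]$ measures how smoothly the second moments of the *covariates* change with the effect modifier.

If $\theta_n\to0$, a screened Mallows criterion matches the best average up to a negligible error. No eigenvalue or minimum-signal condition is needed. For bounded $s$ and $\gamma=1$, this allows $\exp\{o(n^{1/5})\}$ candidates. If $\theta_n\not\to0$, $s\ge4$, and $p\ge h^{-3}$, then no estimator matches the best average uniformly. In particular, none does when $\gamma\le1/2$. By contrast, the best single model can be matched whenever $h\log(ep/s)\to0$, whatever $\gamma$ may be. To our knowledge, this role of design smoothness in model averaging is new.

Several ingredients have precedents. Paul et al. (2008) replaced the response by a denoised version for variable selection. Bounding noise over a simplex by its values at the vertices is standard in convex aggregation (Juditsky and Nemirovski 2000; Tsybakov 2003). Splitting a convex hull into a low-dimensional part and a small remainder is familiar from entropy calculations (Ball and Pajor 1990). Our lower bound uses the usual hypercube of bump functions (Tsybakov 2009). The new steps are two geometric bounds on the biases of profile kernel fits, and a design in which omitted-variable biases can be averaged to imitate an unestimable signal.

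Section 2 describes the candidates and Section 3 the weight choice. Section 4 establishes optimality, Section 5 gives the converse, and Section 6 concludes. Full proofs are in the Appendix.

## 2. Model Set-Up and Estimation

We observe independent and identically distributed triples $(y_i,x_i,t_i)$, whose law may depend on $n$, satisfying

$$y_i=\mu_i+\epsilon_i=x_i^\top\alpha(t_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $x_i\in\mathbb R^p$, the effect modifier $t_i$ has density $f$ on $[0,1]$, and $E(\epsilon_i\mid x_i,t_i)=0$. Each component of $\alpha$ may be zero, constant, or varying. In vector form, $Y=\mu+\epsilon$. The diagonal conditional covariance matrix $\Omega$ of $\epsilon$ is unknown.

Fix $1\le s\le p$. A candidate $m$ is a pair of disjoint, possibly empty sets $\mathcal C_m,\mathcal V_m\subset\{1,\dots,p\}$ with $|\mathcal C_m|+|\mathcal V_m|\le s$. They index the constant and varying coefficients. We use all such pairs, so there are $3^p$ candidates when $s=p$.

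As in Zhu et al. (2019), each candidate is fitted by local linear profile least squares. Let $(\hat a(t),\hat b(t))$ minimize

$$\sum_{i=1}^nK\Big(\frac{t_i-t}h\Big)\Big[y_i-x_{i,\mathcal V_m}^\top\Big\{a+b\,\frac{t_i-t}h\Big\}\Big]^2,$$

and define the matrix $A_m$ by $(A_mY)_i=x_{i,\mathcal V_m}^\top\hat a(t_i)$. These fitted values are unique even under collinearity. Let $\hat P_m$ project orthogonally onto the columns of $(I_n-A_m)X_{\mathcal C_m}$, where $X_{\mathcal C_m}$ is the design matrix of the constant part. The candidate estimator is $P_mY$, with

$$P_m=A_m+\hat P_m(I_n-A_m). \tag{2}$$

## 3. Model Averaging and Weight Choice Criterion

Let $\mathcal H_n$ be the unit simplex over all candidates. For $w\in\mathcal H_n$, put

$$P(w)=\sum_mw_mP_m,\qquad \hat\mu(w)=P(w)Y,\qquad L_n(w)=\|\hat\mu(w)-\mu\|^2 .$$

The oracle loss is $L_n^*=\inf_{w\in\mathcal H_n}L_n(w)$. We write $\lambda=\log(ep/s)$ and $\psi=s/h$.

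The criterion of Zhu et al. (2019) is

$$C_n(w)=\|Y-\hat\mu(w)\|^2+2\,\mathrm{tr}\{P(w)\Omega\}, \tag{3}$$

with $\Omega$ estimated by squared residuals from a largest model. When $p$ is much larger than $s$, irrelevant covariates can let (3) fit noise (Proposition 1 below). We therefore screen the response, while keeping every candidate.

For a set $T$ of $s$ covariates, let $\Pi_{T,k}$ project orthogonally onto the vectors $(x_{i,T}^\top g(t_i))_{i\le n}$, where $g$ is linear on each of $k$ equal subintervals of $[0,1]$. Continuity of $g$ is not required. Let $D$ be the smallest power of two that is at least $h^{-1}(\lambda h)^{-1/9}$. Put $\Pi_T=\Pi_{T,D}$ and $\hat\epsilon_T=(I_n-\Pi_T)Y$. Choose $\hat T$ to minimize

$$\mathrm{SC}(T)=\sum_{i=1}^n\{1+(\Pi_T)_{ii}\}\,\hat\epsilon_{T,i}^2 , \tag{4}$$

which estimates the squared bias of $\Pi_TY$ up to an additive constant. With $\hat\Omega=\mathrm{diag}(\hat\epsilon_{\hat T,i}^2)$, the *screened Mallows criterion* is

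$$\hat C_n(w)=\|\Pi_{\hat T}Y-\hat\mu(w)\|^2+2\,\mathrm{tr}\{\Pi_{\hat T}P(w)\hat\Omega\}. \tag{5}$$

Let $\hat w$ minimize (5) over $\mathcal H_n$. The procedure does not use $\gamma$.

## 4. Asymptotic Optimality of the Screened Estimator

Let $\Sigma=E(x_ix_i^\top)$, $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\Gamma(t)=f(t)E(x_ix_i^\top\mid t_i=t)$. Let $\mathcal S$ be the set of vectors with at most $3s$ nonzero entries and $|v|_\Sigma=1$. Fix constants $\kappa\ge3$ and $\gamma\in(0,1]$.

**Condition (C.1).** $E\{\exp(\epsilon_i^2/\kappa)\mid x_i,t_i\}\le2$.

**Condition (C.2).** At most $s$ components of $\alpha$ are not identically zero. The function $\alpha$ is twice continuously differentiable, with $|\alpha(t)|_\Sigma\le\kappa$ and $|\alpha''(t)|_\Sigma\le\kappa$.

**Condition (C.3).** For all $t$ and all $v\in\mathcal S$, we have $f(t)\le\kappa$, $v^\top\Gamma(t)v\ge1/\kappa$, and $E[\exp\{(v^\top x_i)^2/\kappa\}\mid t_i=t]\le2$.

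**Condition (C.4).** For all $t,t'$ and all $v\in\mathcal S$, $|v^\top\{\Gamma(t)-\Gamma(t')\}v|\le\kappa|t-t'|^\gamma$.

**Condition (C.5).** The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$, with $K(0)>0$ and $K'$ of bounded variation. Also, $s/n\to0$ and $h\asymp(s/n)^{1/5}$.

*Remark 1.* Conditions (C.3) and (C.4) measure local second moments relative to $\Sigma$, which may itself be singular. Condition (C.2) allows arbitrarily weak effects. Condition (C.5) covers the Epanechnikov kernel.

Under these conditions $\psi\asymp nh^4$. The candidate in which all relevant coefficients vary has loss $O_p(\psi)$, so $L_n^*=O_p(\psi)$. We say that an estimator $\tilde\mu$ *matches the oracle* if

$$\|\tilde\mu-\mu\|^2\le L_n^*+o_p(\psi). \tag{6}$$

For a model average, the classical requirement that the loss ratio tend to one implies (6). The two are equivalent when $\psi=O_p(L_n^*)$.

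**Theorem 1.** *Let Conditions (C.1)–(C.5) hold, and suppose that $\theta_n=\lambda h^{2\gamma-1}\to0$. Then*

$$L_n(\hat w)\le L_n^*+O_p(\theta_n^{1/10}\psi). \tag{7}$$

*In particular, $L_n(\hat w)/L_n^*\to_p1$ if $\psi=O_p(L_n^*)$. When $s=p$, the same conclusions hold for the minimizer of (3), with $\Omega$ estimated by the squared residuals of the candidate in which all $p$ coefficients vary.*

The theorem holds along every sequence of laws satisfying the conditions, and hence uniformly. Its last assertion says that, for $\gamma>1/2$, the original estimator of Zhu et al. (2019) matches the best average of all $3^p$ structures for every $p=o(n)$. For bounded $s$, the requirement on $L_n^*$ can be verified directly.

**Corollary 1.** *Let Conditions (C.1)–(C.5) hold with $s$ bounded and $\log(ep)=o(n^{(2\gamma-1)/5})$. Suppose that the conditional error variances and $\sup_{t,t'}|\alpha(t)-\alpha(t')|_\Sigma$ are bounded away from zero. Then $L_n(\hat w)/L_n^*\to_p1$.*

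The screening step cannot in general be dropped when $p>s$.

**Proposition 1.** *Let (C.5) hold with $s\ge2$ fixed and $p=2\lfloor n^{1/4}\rfloor$. There are laws satisfying (C.1)–(C.4) with $\gamma=1$ and $\Omega=I_n$, and a constant $c>0$, such that every minimizer of (3) has loss at least $cn^{1/4}$ with probability tending to one. Under the same laws, $L_n(\hat w)=o_p(n^{1/5})$.*

## 5. Necessity of the Condition

The converse applies to every estimator, whether or not it is a model average.

**Theorem 2.** *Let (C.5) hold with $s\ge4$ and $\liminf\theta_n>0$. If $\gamma\le1/2$, suppose also that $p\ge s/h$ or $s\ge h^{-2}$. There are constants $c,C>0$ and distributions of $(x_i,t_i)$ satisfying (C.3) and (C.4) with the following property. For every sequence of estimators $\tilde\mu$, there are coefficient functions satisfying (C.2) such that, with independent $N(0,1)$ errors,*

$$P\big(\|\tilde\mu-\mu\|^2\ge L_n^*+c\psi\ \text{ and }\ L_n^*\le C\psi\big)\to1 .$$

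*If $\gamma\le1/2$ and $s\ge h^{-2}$, all eigenvalues of $\Gamma(t)$ can be taken bounded away from zero and infinity.*

On this event the loss ratio is at least $1+c/C$. The side condition holds whenever $p\ge h^{-3}$. Applying Theorem 2 along subsequences gives the boundary.

**Corollary 2.** *Let (C.5) hold with $s\ge4$ and $p\ge h^{-3}$. An estimator that matches the oracle along every sequence of laws satisfying (C.1)–(C.4) exists if and only if $\log(ep/s)=o(h^{1-2\gamma})$.*

Theorems 1 and 2 also cover $s=p$ with $n^{2/7}\ll p\ll n$. There the best average of all $3^p$ structures can be matched uniformly exactly when $\gamma>1/2$. Model selection faces no such smoothness requirement.

**Proposition 2.** *Let (C.1)–(C.3) and (C.5) hold, with $\lambda h\to0$. The candidate minimizing (5) over the vertices of $\mathcal H_n$ has loss at most $\min_m\|P_mY-\mu\|^2+o_p(\psi)$.*

*Remark 2.* The boundary has an informal explanation. A good average may use candidates whose biases have norm $\sqrt n\,h$, far above $\sqrt\psi\asymp\sqrt n\,h^2$, because those biases cancel. A fraction $h^\gamma$ of each bias can oscillate on the scale of the bandwidth. Choosing among about $e^{s\lambda}$ such oscillations gains the oracle about $\sqrt{s\lambda}\,\sqrt n\,h^{1+\gamma}\asymp\psi\sqrt{\theta_n}$.

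## 6. Concluding Remarks

For sparse, smooth VCPLMs under the stated conditions, one quantity combining dimension and design smoothness decides whether the best model average can be learned.

The results concern in-sample loss, and the procedure requires a combinatorial search. We make no claim of computational efficiency, or that the exponent $1/10$ in (7) is optimal. We have not treated nonsparse truths, or the case $\gamma\le1/2$ with both $p<s/h$ and $s<h^{-2}$. These remain open.

## Appendix: Proofs of Results

### A.1 Preliminary Results

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$ and of the candidate. Matrix norms are the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. We write $e_i$ for a coordinate vector and $K_h=K(\cdot/h)/h$. Note that $s\lambda=\psi\lambda h$. There are at most $e^{Cs\lambda}$ candidates, and at most $e^{Cs\lambda}$ sets of at most $3s$ covariates.

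Each calculation in this subsection involves a set $U$ of at most $3s$ covariates: the support of $\alpha$, the covariates of one candidate, and one set $T$. Replace these covariates by an orthonormal basis of their span in $L^2$, again denoted by $x_i$. Then $|\cdot|_\Sigma$ becomes the Euclidean norm $|\cdot|$, subsets of $U$ become subspaces, and $\Gamma(t)$ has eigenvalues in $[c,C]$. Fitted values are unchanged.

A coefficient function $g$ *represents* the vector $(x_i^\top g(t_i))_{i\le n}$. Let $\langle g,\tilde g\rangle_n$ be $n^{-1}$ times the inner product of the represented vectors, with norm $\|g\|_n$. Let $\|g\|_2$ be the norm in $L^2[0,1]$. For an interval $J$, let $[g]_J$ be $\sup_J|g|$ plus the total variation of $g$ on $J$. Partition $[0,1]$ into equal dyadic *cells* $I$ with length in $(h/2,h]$, and put $[g]^2=h\sum_I[g]_I^2$.

**Lemma A.1.** *Assume (C.3), (C.5), and $\lambda h\le C$. With probability tending to one, the following hold for every $U$. First, $\max_i|x_i|^2\le C\psi$. Second, for all intervals $J\subset[0,1]$ of length at most $4h$ and all $g,\tilde g$,*

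$$\Big|\frac1n\sum_{t_i\in J}g(t_i)^\top x_ix_i^\top\tilde g(t_i)-\int_Jg^\top\Gamma\tilde g\Big|\le Ch^{5/2}[g]_J[\tilde g]_J. \tag{A.1}$$

*Consequently,*

$$\|g\|_n\le C[g],\qquad\Big|\langle g,\tilde g\rangle_n-\int_0^1g^\top\Gamma\tilde g\Big|\le Ch^{3/2}[g][\tilde g]. \tag{A.2}$$

*Proof.* For a unit vector $v$ and $|J|\le5h$, the $j$th moment of $(v^\top x_i)^21\{t_i\in J\}$ is at most $Ch\,j!\,\kappa^j$. By Bernstein's inequality, its sample mean deviates from its expectation by at most $C(\sqrt{hz/n}+z/n)$, except with probability $2e^{-z}$. Take $z$ to be a large multiple of $\psi$, making this deviation $O(h^{5/2})$.

A union bound covers all $U$, a $1/4$-net of at most $9^{3s}$ unit vectors for each $U$, and all such intervals with endpoints on a grid of mesh of order $h^3$. Monotonicity in $J$ extends the bound to other intervals at a cost $O(h^3)$. This proves (A.1) for constant functions.

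A step function on $J$ is a sum $\sum_lv_l1_{J_l}$ over subintervals, with $\sum_l|v_l|\le[g]_J$. Bilinearity and uniform approximation by step functions give (A.1). Summing over cells gives (A.2). The bound on $|x_i|$ follows from the same nets and sub-Gaussian tails, since $\log n\le C\psi$. ∎

From now on we work on this event. Fix a candidate, and let $V$ be its varying subspace. Write $\mathcal Ag(t)$ and $\mathcal Bg(t)$ for $\hat a(t)$ and $\hat b(t)$ when the response is represented by $g$. Let $I-Q(t)$ be the projection onto $V$ in the inner product given by $\Gamma(t)$. Thus $\|Q(t)\|\le C$, $Q(t)V=0$, and the range of $\Gamma(t)Q(t)$ is orthogonal to $V$. Let $J_t$ and $J_t^+$ be the neighborhoods of $t$ in $[0,1]$ with radii $h$ and $2h$.

**Lemma A.2.** *For every candidate and every $i$,*

$$\|A_m\|+\|P_m\|\le C,\qquad\|P_m\|_F^2\le C\psi,\qquad\|P_me_i\|^2+|(P_m)_{ii}|\le Ch^3 .$$

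*Let $|g''|\le\kappa$, $Q=Q(t_0)$, and $\Delta=h^{3/2}+\sup_{J_t^+}\|\Gamma-\Gamma(t_0)\|$. Then*

$$[g-\mathcal Ag-Qg]_{J_t}+|\mathcal Bg(t)-h(I-Q)g'(t)|\le C\{h^2+\Delta[Qg]_{J_t^+}\}. \tag{A.3}$$

*Proof.* Put $z_i=(t_i-t)/h$ and $\ell(z)=(1,z)^\top$, and let $x_{iV}$ be the orthogonal projection of $x_i$ onto $V$. The local coefficients for a response $y$ are $S(t)^{-1}W(t)$, where

$$S(t)=\frac1{nh}\sum_iK(z_i)\ell(z_i)\ell(z_i)^\top\otimes x_{iV}x_{iV}^\top,\qquad W(t)=\frac1{nh}\sum_iK(z_i)\ell(z_i)\otimes x_{iV}y_i .$$

Both are Lipschitz in $t$. By (A.1), $\|S^{-1}\|+\|S\|+h\|S'\|\le C$ as operators on $V\times V$, including near the endpoints. For $|J|\le2h$, differentiation and the Cauchy–Schwarz inequality therefore give

$$[S^{-1}W]_J\le C\sup_J(|W|+h|W'|)\le C\Big(\frac1{nh}\sum_{\mathrm{dist}(t_i,J)\le h}y_i^2\Big)^{1/2}. \tag{A.4}$$

Summing over cells yields $\|A_m\|\le C$. For $y=e_i$, we have $|W|+h|W'|\le C|x_i|/(nh)$, and $W$ vanishes outside $J_{t_i}$. Hence

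$$\|A_me_i\|^2+|(A_m)_{ii}|\le C|x_i|^2/(nh)\le Ch^3 .$$

Since $\sum_i|x_i|^2\le Cns$ by (A.2), we also get $\|A_m\|_F^2\le C\psi$.

The smoother reproduces linear functions with values in $V$. Each vector in the range of $\hat P_m$ is thus represented by $v-\mathcal Av$ for a constant $v\perp V$. This function has length at least $|v|$ everywhere, and $[v-\mathcal Av]_I\le C|v|$ on every cell. By (A.2), $\|v-\mathcal Av\|_n\ge c|v|$. It follows that $\|\hat P_me_i\|^2\le C\psi/n\le Ch^4$. As $\hat P_m$ has rank at most $s$, the first assertions follow from (2).

For (A.3), split $g=(I-Q)g+Qg$. The first part differs from its tangent line at $t$ by at most $Ch^2$ in $[\cdot]_{J_t^+}$. The line is reproduced, so this part contributes $O(h^2)$ by (A.4). For the second part, $\Gamma(t_0)Qg\perp V$. The function $K\ell$ and its derivative have bounded variation, so (A.1) gives $|W|+h|W'|\le C\Delta[Qg]_{J_t^+}$ on $J_t$. Now apply (A.4). ∎

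Write $b_m=(I_n-P_m)\mu$ and $b(w)=\sum_mw_mb_m$. By (C.2) and (A.2), $\|\mu\|^2\le Cn$. If $P_m$ were an orthogonal projection, we would have $\|b_m\|^2=\mu^\top b_m$. The next lemma recovers enough of this identity for kernel fits.

**Lemma A.3.** *Assume also (C.2) and (C.4), with $\gamma\ge1/2$. Then every candidate satisfies*

$$\|b_m\|^2\le2\mu^\top b_m+Cnh^2 .$$

*Proof.* The vector $b_m$ is represented by $r=g-\mathcal Ag$, where $g=\alpha-\beta$ and $\beta$ is a constant profile coefficient for the response $\mu$. Let $u$ be the component of $g$ orthogonal to $V$, so that $Qg=Qu$. Define

$$M(t)=h+\sup_{|t'-t|\le\sqrt h}|u(t')| .$$

On this neighborhood, $u$ is within $Ch$ of a linear function and $u'$ is within $C\sqrt h$ of its slope. Hence $|u'|\le CM(t)/\sqrt h$ there, and

$$M(t)^2\le C\Big(h^2+h^{-1/2}\int_{|t'-t|\le\sqrt h}|u|^2\Big). \tag{A.5}$$

In particular, $\|M\|_2\le C(h+\|u\|_2)$. From (A.3),

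$$[r-Q(t_0)u]_{J_t}\le C(h+|t-t_0|)^\gamma M(t). \tag{A.6}$$

Thus $[r]\le C\|M\|_2$. Since $|r|\ge|u|$ pointwise, (A.2) gives $\|r\|_n^2\ge c\|u\|_2^2-Ch^{3/2}\|M\|_2^2$. Therefore

$$\|u\|_2\le\|M\|_2\le C(\|r\|_n+h). \tag{A.7}$$

Put $\phi=\mathcal A\alpha$, which takes values in $V$. We claim that

$$|\langle\phi,r\rangle_n|\le Ch\|M\|_2 . \tag{A.8}$$

Apply (A.3) to $\alpha$ and to $g$ with $t_0=t$. For $t'\in J_t$, this gives

$$[\phi]_{J_t}\le C,\qquad|\phi(t')-\phi(t)|\le C\sqrt h,\qquad|r(t)|\le CM(t),$$

$$|r(t')-r(t)|+|hg'(t)-\mathcal Bg(t)|\le C\sqrt h\,M(t).$$

Let $G(t',t)=\phi(t)^\top\Gamma(t')r(t)$. Because $\phi(t)^\top\Gamma(t)Q(t)=0$, (A.6) also gives $|G(t',t)|\le C\sqrt h\,M(t)$ for $t'\in J_t$.

At the point $t+hz$, the residual coefficient function of the local fit at $t$ is

$$g(t+hz)-\mathcal Ag(t)-z\mathcal Bg(t)=r(t)+z\{hg'(t)-\mathcal Bg(t)\}+O(h^2).$$

Multiply the normal equation for the local intercept by $\phi(t)^\top$, and replace the sum by an integral using (A.1). The error is $O(h^{3/2}M(t))$. For $t\in[h,1-h]$, symmetry of $K$ gives $\|\int zK(z)\Gamma(t+hz)\,dz\|\le C\sqrt h$. For these $t$ we conclude that

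$$\Big|\int K_h(t'-t)G(t',t)\,dt'\Big|\le ChM(t).$$

The integral of $\sqrt h\,M$ over the two boundary strips is at most $Ch\|M\|_2$. Hence, with double integrals over $[0,1]^2$,

$$\int_0^1G(t,t)\,dt=\iint K_h(t'-t)\,\phi(t)^\top\{\Gamma(t)-\Gamma(t')\}r(t)\,dt'dt+O(h\|M\|_2).$$

Exchanging $t$ and $t'$ and averaging, the double integral equals

$$\frac12\iint K_h(t'-t)\Big[\phi(t)^\top\{\Gamma(t)-\Gamma(t')\}r(t)-\phi(t')^\top\{\Gamma(t)-\Gamma(t')\}r(t')\Big]dt'dt .$$

The bracket is $O(hM(t))$ by (C.4) and the increment bounds above. Now (A.2) proves (A.8).

Finally, $b_m$ is orthogonal to the range of $\hat P_m$. By (2), $\mu^\top b_m=\|b_m\|^2+n\langle\phi,r\rangle_n$. Equations (A.7) and (A.8) bound the last term in absolute value by $\frac12\|b_m\|^2+Cnh^2$. ∎

When $\lambda h\to0$, put $\omega=Dh$. Then $\omega\to\infty$ and $h\le\lambda h\asymp\omega^{-9}$. Let $T_0$ be a set of size $s$ containing the support of $\alpha$.

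**Lemma A.4.** *Assume (C.2) and $\lambda h\to0$. Then $(\Pi_T)_{ii}\le C\omega h^3$ for all $T$ and $i$, and $\|(I_n-\Pi_{T_0})\mu\|^2\le C\psi\omega^{-4}$. If (C.4) holds with $\gamma\ge1/2$, then for all $T$, all $m$, and every power of two $k\le1/h$,*

$$\|(\Pi_T-\Pi_{T,k})b_m\|\le C\{k^{-\gamma}(\|b_m\|+\sqrt n\,h)+\sqrt n\,k^{-2}\}. \tag{A.9}$$

*When $s=p$, this also holds with $I_n$ in place of $\Pi_T$.*

*Proof.* A linear function on an interval $J$ of length $1/D$ satisfies $[g]_J^2\le CD\int_J|g|^2$. Also $Dh^{5/2}\le Ch$. For functions that are linear on each of the $D$ intervals, (A.1) therefore gives

$$\Big|\langle g,\tilde g\rangle_n-\int g^\top\Gamma\tilde g\Big|\le Ch\|g\|_2\|\tilde g\|_2 . \tag{A.10}$$

Their empirical and $L^2$ norms are thus equivalent, and $(\Pi_T)_{ii}\le CD\psi/n\le C\omega h^3$. Approximating $\alpha$ by tangent lines and applying (A.1) on each interval gives $\|(I_n-\Pi_{T_0})\mu\|^2\le CnD^{-4}\le C\psi\omega^{-4}$.

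On each of the $k$ coarse intervals, let $t_0$ be the midpoint, and let $g_k$ be $Q(t_0)$ times the tangent line of $u$ at $t_0$. The coarse intervals are unions of cells. By (A.2) and (A.6),

$$\|r-g_k\|_n\le C(k^{-\gamma}\|M\|_2+k^{-2}).$$

With (A.7), this proves the assertion for $s=p$.

In general, write $g_k=g_{k1}+g_{k2}$, where $g_{k1}$ is the $\Gamma(t_0)$-orthogonal projection of $g_k$ onto the subspace of $T$. The orthogonal projection $\Pi_T-\Pi_{T,k}$ annihilates the vector represented by $g_{k1}$. For any piecewise linear $\tilde g$ used to define $\Pi_T$, (C.4) and (A.10) give

$$|\langle\tilde g,g_{k2}\rangle_n|\le Ck^{-\gamma}\|\tilde g\|_n\|g_{k2}\|_2 .$$

Since $\|g_{k2}\|_2\le C(\|u\|_2+k^{-2})$, (A.9) follows. ∎

### A.2 Proof of Theorem 1

The assumption $\theta_n\to0$ forces $\gamma>1/2$ and $\lambda h\le\theta_n\to0$. Condition on the design. For independent, centered, uniformly sub-Gaussian errors, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that

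$$P\{|\epsilon^\top B\epsilon-\mathrm{tr}(B\Omega)|>C(\|B\|_F\sqrt z+\|B\|z)\}\le2e^{-z}.$$

Combine this and the sub-Gaussian bound for linear forms with a union bound. Uniformly over any $e^{Cs\lambda}$ vectors $v$ and matrices $B$ determined by the design, with $\|B\|\le C$,

$$|v^\top\epsilon|\le O_p(\sqrt{s\lambda})\|v\|,\qquad|\epsilon^\top B\epsilon-\mathrm{tr}(B\Omega)|\le O_p(1)(\sqrt{s\lambda}\,\|B\|_F+s\lambda). \tag{A.11}$$

The second bound also applies to $\sum_{i\ne j}B_{ij}\epsilon_i\epsilon_j$. It implies $\|B\epsilon\|^2=O_p(\|B\|_F^2+s\lambda)$. In particular, $\max_m\|P_m\epsilon\|^2=O_p(\psi)$, so uniformly in $w$,

$$\big|\,\|b(w)\|-L_n(w)^{1/2}\big|=O_p(\sqrt\psi). \tag{A.12}$$

The candidate with $\mathcal V_m=T_0$ has $Q\alpha=0$. By (A.3), its squared bias is at most $Cnh^4$. Hence $L_n^*=O_p(\psi)$.

*Step 1: Screening.* Put $d_T=\|(I_n-\Pi_T)\mu\|$. Then

$$\mathrm{SC}(T)=\|\epsilon\|^2+d_T^2+2\epsilon^\top(I_n-\Pi_T)\mu-\sum_{i\ne j}(\Pi_T)_{ij}\epsilon_i\epsilon_j+\sum_i(\Pi_T)_{ii}(\hat\epsilon_{T,i}^2-\epsilon_i^2).$$

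The rank of $\Pi_T$ is at most $2\omega\psi$. Uniformly in $T$, therefore,

$$\sum_i|\hat\epsilon_{T,i}^2-\epsilon_i^2|\le\|\hat\epsilon_T+\epsilon\|\,\|\hat\epsilon_T-\epsilon\|\le O_p(\sqrt n)(d_T+\sqrt{\omega\psi}). \tag{A.13}$$

Use (A.11), Lemma A.4, and $\sqrt n\,h^2\asymp\sqrt\psi$. The last three terms of $\mathrm{SC}(T)$ are then uniformly $O_p(\omega^{-4})(\psi+\sqrt\psi\,d_T)$. Comparing $\hat T$ with $T_0$ yields

$$d_{\hat T}=O_p(\omega^{-2}\sqrt\psi). \tag{A.14}$$

*Step 2: The interaction of bias and noise.* Averaging Lemma A.3 over $w$ gives

$$\sum_mw_m\|b_m\|\le C\{\sqrt n\,\|b(w)\|+nh^2\}^{1/2}\le C\sqrt n\,h\{1+\|b(w)\|/\sqrt\psi\}.$$

Choose a power of two $k\asymp\theta_n^{1/5}/h$. Let $B$ be any matrix of bounded norm determined by the design. By (A.11), uniformly in $T$ and $w$,

$$|(B\epsilon)^\top\Pi_Tb(w)|\le\|\Pi_{T,k}B\epsilon\|\,\|b(w)\|+O_p(\sqrt{s\lambda})\sum_mw_m\|(\Pi_T-\Pi_{T,k})b_m\| .$$

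Here $\|\Pi_{T,k}B\epsilon\|^2=O_p(sk+s\lambda)=O_p(\theta_n^{1/5}\psi)$. The two scales arising from (A.9) are

$$\sqrt{s\lambda n}\,hk^{-\gamma}\asymp\psi\,\theta_n^{1/2}(kh)^{-\gamma},\qquad\sqrt{s\lambda n}\,k^{-2}\asymp\psi(\lambda h)^{1/2}(kh)^{-2}.$$

Both are $O(\theta_n^{1/10}\psi)$. With (A.12), we obtain, uniformly in $T$ and $w$,

$$|(B\epsilon)^\top\Pi_Tb(w)|\le O_p(\theta_n^{1/10})\{\psi+L_n(w)\}. \tag{A.15}$$

*Step 3: The criterion.* Write $\Pi=\Pi_{\hat T}$ and $\hat\epsilon=\hat\epsilon_{\hat T}$. Direct expansion gives

$$\begin{aligned}\tfrac12\{\hat C_n(w)-L_n(w)-\|\Pi Y-\mu\|^2\}={}&\mu^\top(I_n-\Pi)\{\hat\mu(w)-\mu\}+\epsilon^\top\Pi b(w)\\&-\sum_{i\ne j}\{\Pi P(w)\}_{ij}\epsilon_i\epsilon_j+\sum_i\{\Pi P(w)\}_{ii}(\hat\epsilon_i^2-\epsilon_i^2).\end{aligned}\tag{A.16}$$

The first term is $O_p(\omega^{-2})\{\psi L_n(w)\}^{1/2}$ by (A.14). The second is bounded by (A.15). The third is linear in $w$, so (A.11) over all pairs $(T,m)$ bounds it by $O_p(\psi\sqrt{\lambda h})$. For the fourth,

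$$|(\Pi P_m)_{ii}|\le\|\Pi e_i\|\,\|P_me_i\|\le C\omega h^3 ,$$

and (A.13) gives the bound $O_p(\omega^{3/2}h\psi)$.

Since $\omega^{-2}\le C\theta_n^{2/9}$, the whole of (A.16) is $O_p(\theta_n^{1/10})\{\psi+L_n(w)\}$ uniformly in $w$. Comparing $\hat w$ with a minimizer of $L_n$, and using $L_n^*=O_p(\psi)$, proves (7).

For criterion (3) with $s=p$, use (A.16) with $\Pi=I_n$. The first term vanishes, and Step 2 applies by the last assertion of Lemma A.4. The third term is bounded as before. The fourth is $O_p(h\psi)$, because $|(P_m)_{ii}|\le Ch^3$ and the residuals satisfy $\|\hat\epsilon-\epsilon\|=O_p(\sqrt\psi)$. ∎

### A.3 Proofs of Corollary 1 and the Propositions

*Proof of Corollary 1.* Here $\psi\asymp1/h$, and it suffices to show that $\psi=O_p(L_n^*)$. Let $v$ be the normalization of a difference $\alpha(t)-\alpha(t')$ whose length is bounded below. Let $\Xi$ project onto the mutually orthogonal vectors represented by $v1_I$, for cells $I\subset[h,1-h]$. Its range lies in that of $\Pi_{T_0}$.

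Consider a candidate with $\|b_m\|^2\le nh$. By (A.5) and (A.7), $\sup|u|=o(1)$. So $v$ is within $o(1)$ of some $v'\in V$. In $S$, $W$, $hS'$, and $hW'$, replace the sums by integrals and freeze $\Gamma$ at a point of $I$. By (A.1) and (C.4), this gives

$$[\mathcal A(v'1_I)-v'(K_h*1_I)]_I=O(\sqrt h).$$

Since $K$ is positive near zero and $\|A_m\|\le C$, each cell contributes at least $c$ to $\mathrm{tr}(\Xi A_m)$. As $P_m-A_m$ has bounded rank and norm, $\mathrm{tr}(\Xi P_m)\ge c/h$.

Let $w^*$ minimize $L_n$. Lemma A.3 and (A.12) give $\sum_mw_m^*\|b_m\|^2=O_p(nh^2)$. Candidates with $\|b_m\|^2>nh$ therefore have total weight $O_p(h)$, and each satisfies $|\mathrm{tr}(\Xi P_m)|\le C/h$. By (A.11), and (A.15) with $B=\Xi\Omega^{-1}$,

$$(\Xi\Omega^{-1}\epsilon)^\top\{\hat\mu(w^*)-\mu\}=\mathrm{tr}\{\Xi P(w^*)\}+o_p(\psi)\ge c\psi+o_p(\psi).$$

Since $\|\Xi\Omega^{-1}\epsilon\|^2=O_p(\psi)$, the Cauchy–Schwarz inequality completes the proof. ∎

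*Proof of Proposition 1.* Put $R=\lfloor n^{1/4}\rfloor$ and $\eta=R/(2\sqrt n)$. Let $Z_0,\dots,Z_R,\epsilon$ be independent standard normal $n$-vectors, independent of uniform $t_i$. Take the covariate columns to be $Z_0\pm\eta Z_j$ for $1\le j\le R$, and let $\mu=Z_0$. All conditions hold with $\gamma=1$, and $L_n^*=O_p(1)$. Theorem 1 gives $L_n(\hat w)=o_p(n^{1/5})$.

Average equally the $R$ constant-coefficient models with the single covariate $Z_0+\mathrm{sign}(Z_j^\top\epsilon)\eta Z_j$. Their fitted coefficients are uniformly $1+O_p(\sqrt{\log n/n})$. Hence

$$\hat\mu(w)-\mu=\frac1{2\sqrt n}\sum_j\mathrm{sign}(Z_j^\top\epsilon)Z_j+v,$$

where $\|v\|^2+|\epsilon^\top v|=O_p(\log n)$. It follows that $C_n(w)-\|\epsilon\|^2=R\{1/4-\sqrt{2/\pi}+o_p(1)\}$. This is below $-R/2$ with probability tending to one.

On the other hand, (A.11) gives $C_n(w)-\|\epsilon\|^2=L_n(w)+2\epsilon^\top b(w)+O_p(\psi)$ uniformly in $w$. Both $\Gamma$ and $\alpha$ are constant. By (A.3) and (A.7), every $b_m$ is within $C\sqrt n\,h^{3/2}\asymp n^{1/5}$ of the span of $Z_0,\dots,Z_R$. Thus, with probability tending to one,

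$$|\epsilon^\top b(w)|\le2\sqrt R\,\|b(w)\|+O_p(n^{1/5}\sqrt{\log n}).$$

A minimizer of $C_n$ must therefore have $\|b(w)\|\ge c\sqrt R$. Now apply (A.12). ∎

*Proof of Proposition 2.* The proof of Theorem 1 uses (C.4) only in Step 2. At a vertex, (A.11) directly gives $|\epsilon^\top\Pi_Tb_m|\le O_p(\sqrt{\psi\lambda h})\|b_m\|$. So (A.16) is $o_p(1)\{\psi+L_n(w)\}$ uniformly over vertices. The best vertex has loss $O_p(\psi)$, and the result follows. ∎

### A.4 Proof of Theorem 2

*Step 1: Patterns.* Let $k$ and $N$ be the largest powers of two not exceeding $1/(8h)$ and $s/4$, respectively. Then $Nk\asymp\psi$. If $\gamma\le1/2$, put $d=1$. Otherwise let $d$ be the largest power of two not exceeding $\min(k,\lambda)$. In both cases $d\ge ch^{1-2\gamma}$. For a small constant $\tau_0\le1$, put

$$q=k/d,\qquad\tau=\tau_0\sqrt{h/d}.$$

Then $\tau\le\sqrt h$, $\tau\le C\tau_0h^\gamma$, and $\tau/\sqrt q\asymp h$.

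Fix a nonzero smooth $\varphi\ge0$ supported in $[0,1]$, with $\varphi$, $|\varphi'|$, and $|\varphi''|$ at most one. Let $\varphi_b(t)=\varphi(t/h-4b)$ for $1\le b\le k$. The functions $K_h*\varphi_b$ have disjoint supports inside $[h,1-h]$.

Let $H_1,\dots,H_q$ be the rows of a Hadamard matrix $H$ of order $q$. For $\varpi\in\{\pm1\}^d$, define

$$\phi_{\varpi,\ell}(t)=\sum_{b=1}^k(\varpi\otimes H_\ell)_b\,\varphi_b(t).$$

Patterns with different $\ell$ are orthogonal in $L^2$, and remain so after convolution with $K_h$.

*Step 2: The design.* Let $t$ be uniform. Independently, let $\zeta\in\mathbb R^R$, $\xi_1,\dots,\xi_N$, and the $\nu_\iota$ below be independent standard normal. The covariates are of three kinds:

- *sources*, which are linear functions of $\zeta$;
- *targets* $\xi_1,\dots,\xi_N$;
- *proxies* $z_\iota=\xi_{j(\iota)}+\nu_\iota+\tau\{B(t)\zeta\}_\iota$, each attached to a target $j(\iota)$.

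We also specify a unit vector $v_0$ and a finite set of labels $a$. Each label has a set $\mathcal C_a$ of sources and an index $\ell(a)$, and every $\ell\le q$ occurs equally often. Let $\rho_a^\top\zeta$ be the population residual of $v_0^\top\zeta$ on $\mathcal C_a$.

*Design I* is used if $\gamma\le1/2$ and $s\ge h^{-2}$. Take $R=k^2\le N$, sources $\zeta_1,\dots,\zeta_R$, and $v_0=k^{-1}(1,\dots,1)^\top$. For $a=1,\dots,R$, let $\mathcal C_a$ omit only $\zeta_a$, and let $\ell(a)\equiv a\pmod k$. Then $\rho_a=e_a/k$. The proxies are indexed by $\iota=(j,\varpi)$, with

$$B(t)_{\iota a}=N^{-1/2}G_{ja}\,\phi_{\varpi,\ell(a)}(t),$$

where $G$ is a Hadamard matrix of order $N$. The columns of $B(t)$ are orthogonal. This design uses $R+3N\le s$ covariates.

*Design II* is used otherwise. Take $R=2$, sources $\zeta_1\pm h\zeta_2$, and $v_0=(1,0)^\top$. For $a=(\pm,\ell)$, let $\ell(a)=\ell$ and let $\mathcal C_a$ consist of $\zeta_1\mp h\zeta_2$. Then $\rho_a=(h^2,\pm h)^\top/(1+h^2)$. The proxies are indexed by $\iota=(j,\varpi,\ell)$, and row $\iota$ of $B(t)$ is $(0,N^{-1/2}\phi_{\varpi,\ell}(t))$. This design uses $2+N+Nq2^d$ covariates. For $\gamma\le1/2$, that is at most $s/h\le p$. For $\gamma>1/2$, it is at most $s(1+k2^\lambda)\le se^{\lambda-1}=p$, because $\lambda/\log k\to\infty$.

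Both designs have the following properties, with $\eta=1/k$ in Design I and $\eta=h/(1+h^2)$ in Design II.

(i) Any $3s$ or fewer rows of $B(t)$, or of $hB'(t)$, form a matrix of norm at most $5$.

(ii) We have $|\rho_a|\le Ch$, and the average of the $\rho_a$ has length at most $Ch^2$.

(iii) For every $a$, $j$, and $\varpi$, some proxy $\iota$ of target $j$ satisfies $\{B(t)\rho_a\}_\iota=\eta N^{-1/2}\phi_{\varpi,\ell(a)}(t)$.

Add independent standard normal covariates to bring the total to $p$. A $3s$-sparse combination of the covariates has the form

$$\chi+\{\beta+\tau B(t)^\top v_z\}^\top\zeta,$$

where $v_z$ holds the proxy coefficients. The Gaussian variable $\chi$ is independent of $(\zeta,t)$ and has variance at least $|v_z|^2$. By (i), if the combination has unit variance, its conditional variance given $t$ is $1+O(\tau)$, with derivative $O(\tau/h)$. This proves (C.3). It also bounds the Hölder constant by $C\tau h^{-\gamma}\le C\tau_0$, so (C.4) holds for small $\tau_0$. In Design I, the covariates are a linear transform of independent standard normals with bounded norm and bounded inverse. This proves the eigenvalue assertion.

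We apply Lemmas A.1 and A.2 only to the constructed covariates, which number at most $se^{C/h}$. The vector consisting of $\zeta$, the targets, and one proxy per target has a well-conditioned covariance matrix. So (A.1) and (A.2) hold in these coordinates too.

*Step 3: A signal that no estimator recovers.* Let $Z$ be the $n\times R$ matrix of observations of $\zeta$. Let $X$ be the $n\times Nk$ matrix of observations of $h^2N^{-1/2}\xi_j\varphi_b(t)$. By (A.1), the eigenvalues of $X^\top X$ lie in $[c,C]$. For independent uniform signs $\sigma=(\sigma_{jb})$ and a small constant $\delta$, set

$$\mu=\mu^0+\mu^1,\qquad\mu^0=Zv_0,\qquad\mu^1=\delta X\sigma .$$

Condition (C.2) holds, since $R+N\le s$. Also $\|\mu^1\|^2\le C\delta^2\psi$. The constants below do not depend on $\delta$.

Given an estimator, let $v$ be a unit vector along $\tilde\mu-\mu^0$. Then $\|\tilde\mu-\mu\|^2\ge\|\mu^1\|^2-(v^\top\mu^1)^2$. Condition on the design, and let $P_0$ be the law of $(\sigma,Y)$ under which $Y=\mu^0+\epsilon$. Under $P_0$, the vector $v$ is independent of $\sigma$. Hoeffding's inequality gives

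$$P_0\{(v^\top\mu^1)^2>C_0\delta^4\psi\}\le2\exp(-cC_0\delta^2\psi).$$

The likelihood ratio of the actual law to $P_0$ has second moment $E\exp\|\mu^1\|^2\le\exp(C\delta^2\psi)$. For large $C_0$, the Cauchy–Schwarz inequality shows that, with actual probability tending to one,

$$\|\tilde\mu-\mu\|^2\ge\|\mu^1\|^2-C_0\delta^4\psi . \tag{A.17}$$

*Step 4: Candidates whose biases imitate the signal.* Write $\sigma_j=(\sigma_{jb})_{b\le k}$. Choose $\varpi(j,\ell)$ to maximize the inner product of $\varpi\otimes H_\ell$ with $\sigma_j$. The sum of these maxima is

$$\Lambda=\sum_{j=1}^N\|(I_d\otimes H)\sigma_j\|_1 .$$

This is a sum of $Nk$ absolute values of sums of $q$ signs. Comparing second and fourth moments gives $E\Lambda\ge Nk\sqrt{q/3}$. A convex $L$-Lipschitz function of independent signs has variance at most $4L^2$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.17). Here $L^2=Nkq$. Hence $\Lambda\ge Nk\sqrt q/2$ with probability tending to one.

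For each label $a$, form a candidate $m(a)$ with constant part $\mathcal C_a$. Its varying part consists of the $N$ proxies $\iota(a,j)$ supplied by (iii) for $\varpi=\varpi(j,\ell(a))$. Its size is at most $s$. Let $B_a(t)$ contain the corresponding rows of $B(t)$. Given $t$, these proxies have covariance $2I+\tau^2B_aB_a^\top$, and their cross-covariance with $\zeta$ is $\tau B_a$.

For the response $Z\beta$, (A.1) gives

$$S(t)=2S_0(t)\otimes I+O(h),\qquad W(t)=\tau\int K(u)\binom1u\otimes B_a(t+hu)\beta\,du+O(h^{3/2}|\beta|).$$

Here $S_0(t)$ is the $2\times2$ moment matrix of $K$ restricted to $t+hu\in[0,1]$. The same error bounds hold for $h$ times the derivatives. Wherever the integral is nonzero, $S_0$ is diagonal with first entry one. Therefore

$$\Big[\mathcal A\beta-\frac\tau2K_h*(B_a\beta)\Big]\le Ch^{3/2}|\beta|,\qquad[\mathcal A\beta]\le C\sqrt h\,|\beta| . \tag{A.18}$$

By (A.2) and the cross-covariance formula,

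$$n^{-1}Z^\top(I_n-A_{m(a)})^\top(I_n-A_{m(a)})Z=I+O(h).$$

Now $(I_n-P_{m(a)})\mu^0=(I_n-A_{m(a)})Z(\rho_a-\beta_a)$, where $\beta_a$ lies in the subspace of $\mathcal C_a$. That subspace is orthogonal to $\rho_a$. The profile normal equations thus give $|\beta_a|\le Ch|\rho_a|\le Ch^2$.

Let $\bar P$ be the average of the $P_{m(a)}$. By (ii), (iii), and (A.18),

$$\bar P\mu^0-\mu^0=F+Z\bar\beta+O(\sqrt n\,h^{5/2}),\qquad|\bar\beta|\le Ch^2, \tag{A.19}$$

where the remainder is measured in Euclidean norm. Given $\sigma$, the entries of $F$ are independent copies of

$$\frac{\tau\eta}{2\sqrt N}\ \operatorname*{ave}_a\ \sum_{j=1}^Nz_{\iota(a,j)}\,\big(K_h*\phi_{\varpi(j,\ell(a)),\,\ell(a)}\big)(t).$$

The part of this variable involving $\zeta$ has standard deviation at most $C\tau^2\eta\le Ch^2$, by (i). The rest is an average over $\ell$ of $q$ orthogonal terms, each with second moment at most $C\tau^2\eta^2$. Thus

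$$E(F_i^2\mid\sigma)\le C(h^4+\tau^2\eta^2/q)\le Ch^4 .$$

Each proxy has conditional covariance one with its own target and zero with the others. When $\Lambda\ge Nk\sqrt q/2$, this gives

$$E(F_i\mu_i^1\mid\sigma)=\frac{\delta h^3\tau\eta}{2Nq}\,\Lambda\int\varphi\,(K*\varphi)\ge c\delta h^4 .$$

Given $t_i$ and $\sigma$, the variables $F_i$ and $\mu_i^1$ are centered Gaussian with variances at most $Ch^3$ and $h^4$. So $\|F\|^2$ and $F^\top\mu^1$ have variances $O(nh^7)=o(\psi^2)$ given $\sigma$. With probability tending to one, therefore,

$$\|F\|^2\le C\psi,\qquad F^\top\mu^1\ge c\delta\psi . \tag{A.20}$$

*Step 5: The oracle's gain.* Put $\hat F=\bar PY-\mu^0$. By (A.2), $\|Z^\top\mu^1\|\le Cnh^{7/2}$. Hence the last two terms of (A.19) have inner product $o(\psi)$ with $\mu^1$. Lemma A.2 gives

$$|(\mu^1)^\top\bar P\mu^1|\le C\delta^2\psi,\qquad(\mu^1)^\top\bar P\epsilon=O_p(\sqrt\psi),$$

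and $\|\bar P\epsilon\|^2\le C\psi$ with probability tending to one. Together with (A.19) and (A.20), these show that, for small $\delta$ and with probability tending to one,

$$\hat F^\top\mu^1\ge c_1\delta\psi,\qquad\|\hat F\|^2\le C_1\psi .$$

Let $m_0$ be the candidate consisting of all sources with constant coefficients. Its matrix projects onto the columns of $Z$ and has rank $R\le s=o(\psi)$. So $P_{m_0}Y=\mu^0+o_p(\sqrt\psi)$.

Give weight $1-\pi$ to $m_0$, where $\pi=c_1\delta/C_1$, and spread weight $\pi$ equally over the labels $a$. With probability tending to one,

$$L_n^*\le\|\pi\hat F-\mu^1\|^2+o_p(\psi)\le\|\mu^1\|^2-\frac{c_1^2}{2C_1}\,\delta^2\psi .$$

Fix $\delta$ so small that $C_0\delta^2\le c_1^2/(4C_1)$, and compare with (A.17). The event in Theorem 2 then has probability tending to one when $\sigma$ is random. For each $n$, some fixed $\sigma$ gives at least the same probability. ∎
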